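\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,enumerate}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Travel}{\operatorname{Travel}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\Hexp}{\mathcal{H}_{\textup{expected}}}
\newcommand{\Hopt}{\mathcal{H}^*}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\algtitle}[1]{\medskip\hrule\smallskip
  \centerline{\textbf{#1}}\smallskip\hrule\smallskip}
\newcommand{\algend}{\smallskip\hrule\medskip}

\title{Competitive Task Servicing\\for Gossiping Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ robots which serve tasks on a weighted graph without a central dispatcher. Each robot sees only the tasks in its own territory, and robots must travel to meet in order to exchange data or territory. We assume that tasks arrive one at a time, that the graph and the starting positions are known, that memory and message lengths are unrestricted, and that a robot can summon the owner of the vertex it occupies. We give a deterministic algorithm whose total travel, including all travel to meetings, is at most $600N^2$ times that of a centralized team which knows every task in advance. The bound holds for every graph and every task sequence, and the territories are connected whenever a task arrives. It follows from a general method for simulating a deterministic dispatcher, in which distant robots follow conflicting histories and the costliest history prevails when they meet. A variant with ratio $O(N^2/\epsilon)$ also comes within a factor $2+\epsilon$ of the globally optimal coverage cost, in the long run, when tasks are drawn independently from an unknown distribution. Finally, we show that event-driven robots cannot beat a ratio linear in $N$, even with randomization, and that without the ability to summon they have no deterministic ratio depending only on $N$.
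\end{abstract}

\section{Introduction}

A team of mobile robots can share the work in a large environment by dividing it into territories and letting each robot answer the requests in its own. This arrangement needs no dispatcher. Its weakness is that demand moves. One robot may shuttle between two busy sites while another stands idle far away, and neither can see the other's situation. If radio range is short, even finding out whether help is available costs a journey.

Durham, Carli, Frasca, and Bullo~\cite{DCFB} showed that robots on a graph can improve their territories using only short-range pairwise ``gossip'' communication. They closed with a broader goal: a task servicing system in which robots divide their effort between doing work and visiting one another to revise the partition. This goal raises a basic question. Once the visits are paid for, how much worse is such a team than one under central control?

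This paper shows that the loss can be bounded by a polynomial in the number of robots, whatever the environment and the demand. We compare the total travel of the team with that of a centralized team which knows the future. We work in the light-load regime, where each task is completed before the next appears, and we let a robot summon the owner of a vertex by posting a request there.

\subsection*{Literature Review}

Distributed coverage control for a fixed, known demand was developed in~\cite{CMKB}. Gossip versions appear in~\cite{BCF} for convex regions and in~\cite{DCFB} for graphs. These methods seek locally optimal partitions. Sadeghi, Asghar, and Smith~\cite{SAS} obtain a constant-factor approximation in non-convex environments. In all of these works the objective measures the final deployment, and not the travel spent on communication. Dynamic vehicle routing~\cite{BvR,BFPSS} treats the servicing of tasks under stochastic models of demand. The policies of~\cite{ASF} avoid explicit communication, but rely on the robots observing the same outstanding tasks.

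With central control and arbitrary demand, our problem is the server problem of Manasse, McGeoch, and Sleator~\cite{MMS}. They proved that no deterministic dispatcher for $N$ servers has a competitive ratio below $N$. The Work Function Algorithm has ratio at most $2N-1$~\cite{KP}, and a recent preprint establishes the optimal value $N$~\cite{CKZ}. Each decision of this algorithm can depend on past tasks anywhere in the environment.

The closest earlier work is that of Bartal and Ros\'en~\cite{BR}, who study servers in a computer network where control messages have a cost. They translate deterministic centralized algorithms into distributed ones, and obtain ratios polynomial in the number of servers on lines, trees, and rings. We know of no earlier polynomial bound for general graphs, in their model or ours. The two models differ. Theirs has a processor at every vertex, and on general networks the ratio must grow with the network size. In ours only the robots compute, and a task is seen at once by the owner of its location.

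Our algorithm borrows three ideas from distributed computing: speculative execution with rollback~\cite{Jefferson}, the resolution of forks in favor of the history containing the most work~\cite{Nakamoto}, and location records which are refreshed less often at larger distances~\cite{AP}. The use of Voronoi partitions inside a union of territories comes from~\cite{DCFB}.

\subsection*{Statement of Contributions}

We make three contributions, all within the model of Section~\ref{sec:model}. First, we show how gossiping robots can simulate any deterministic centralized dispatcher. Their total travel is at most $150N$ times the dispatcher's cost on some subsequence of the tasks. With the Work Function Algorithm this gives a competitive ratio of $600N^2$ on every graph. There is no additive term, and no dependence on the size, shape, or edge weights of the environment. Territories are connected whenever a task arrives. They can be kept connected during updates as well, with ratio $O(N^3)$.

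The main idea is that the robots need not agree on what has happened. Each robot runs the whole dispatcher on its own partial history. When histories conflict, the costliest one is kept and the others are discarded. The dispatcher's cost thus acts as a clock which never runs backwards, and all travel, including wasted travel, is paid for by the advance of $N$ such clocks.

Second, we combine this guarantee with the coverage objective of~\cite{DCFB}. A single policy is $O(N^2/\epsilon)$-competitive on all inputs and, for independent tasks from an unknown distribution, has long-run travel per task at most $2+\epsilon$ times the globally optimal coverage cost. This policy solves $N$-median problems exactly, so it is not computationally efficient.

Third, we give two lower bounds for event-driven robots. Even randomized policies have ratio at least $(N-2)/4$ on a star, where a randomized central dispatcher achieves $O(\log N)$. Moreover, if owners cannot be summoned, then two deterministic robots can be forced to a ratio which grows with the environment. We do not close the gap between the lower bound of order $N$ and the upper bound of order $N^2$.

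\subsection*{Paper Structure and Notation}

Section~\ref{sec:prelim} collects facts about partitions and dispatchers. Section~\ref{sec:algorithm} presents the model, the algorithm, and its guarantees. The main theorem is proved in Section~\ref{sec:proofs} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} concludes, and the appendices treat two variants of the algorithm.

For finite sequences, $g\preceq h$ means that $g$ is a prefix of $h$, and $hr$ is $h$ with the element $r$ appended. Subsequences keep their order but need not be contiguous.

\section{Preliminaries}\label{sec:prelim}

\subsection{Partitions of Graphs}

The environment is a finite connected undirected graph $G$ with vertex set $Q$ and positive edge weights. There are $N$ robots, with $2\le N<|Q|$. We write $d$ for the shortest-path distance, $\Delta$ for the diameter, and $d_U$ for the distance in the subgraph induced by $U\subseteq Q$. Let $\Ball(x,\rho)=\{v\in Q: d(x,v)\le\rho\}$. A ball contains all shortest paths from its center to its points, so
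\begin{equation}\label{eq:ball}
v\in\Ball(x,\rho)\subseteq U\ \Longrightarrow\ d_U(x,v)=d(x,v).
\end{equation}
A \emph{connected partition} $P=(P_1,\dots,P_N)$ divides $Q$ into non-empty sets which induce connected subgraphs.

\begin{definition}[Voronoi Partition of a Subset]
Let $A\subseteq\{1,\dots,N\}$ and let $y_a$, $a\in A$, be distinct vertices of $U$, with at least one in each component of $U$. The \emph{Voronoi partition of $U$} generated by these vertices places $v\in U$ in the cell $V_a$ of the smallest index $a$ minimizing $d_U(v,y_a)$.
\end{definition}

\begin{lemma}[Properties of Voronoi Cells]\label{lem:voronoi}
Each cell $V_a$ is connected and contains $y_a$, and $d_{V_a}(v,y_a)=\min_b d_U(v,y_b)$ for $v\in V_a$. For non-empty $A'\subseteq A$, the Voronoi partition of $\bigcup_{a\in A'}V_a$ generated by $y_a$, $a\in A'$, has the same cells $V_a$.
\end{lemma}
\begin{IEEEproof}
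Let $u$ lie on a shortest path in $U$ from $v\in V_a$ to $y_a$. An index preferred to $a$ at $u$ would also be preferred at $v$, so $u\in V_a$. This proves the first claim. Passing to a union of cells therefore preserves the distance from each vertex to its own generator, and it cannot decrease the distances to the others.
\end{IEEEproof}

\subsection{Cost Functions}

A \emph{task} is a vertex which some robot must visit. Fix distinct starting vertices for the robots. For a finite task sequence $\sigma$, let $\Opt(\sigma)$ be the least total distance with which the robots can serve $\sigma$ in order, knowing it in advance. A solution for $\sigma$ also serves its subsequences, so
\begin{equation}\label{eq:mono}
\Opt(h)\le\Opt(\sigma)\quad\text{if $h$ is a subsequence of $\sigma$.}
\end{equation}

For a positive probability distribution $\phi$ on $Q$, the coverage cost used in~\cite{DCFB} is
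\[
\Hexp(P)=\sum_{i=1}^N\ \min_{c\in P_i}\sum_{v\in P_i}\phi(v)\,d_{P_i}(c,v).
\]
Since $d_{P_i}\ge d$, Lemma~\ref{lem:voronoi} shows that its minimum over connected partitions is
\begin{equation}\label{eq:median}
\Hopt=\min_{c_1,\dots,c_N}\ \sum_{v\in Q}\phi(v)\min_i d(v,c_i),
\end{equation}
where the $c_i$ range over distinct vertices. If tasks are drawn independently from $\phi$, then every policy which does not know future tasks travels at least $\Hopt$ per task in expectation.

\subsection{Centralized Dispatchers}

\begin{definition}[Dispatcher]
A \emph{dispatcher} is a deterministic rule which moves $N$ labeled \emph{tokens}, initially at the starting vertices of the robots, in response to a sequence of tasks. If the next task is at an occupied vertex, nothing moves. Otherwise one token, chosen using only the tasks seen so far, moves to the task.
\end{definition}

Every deterministic online server algorithm can be put in this form without increasing its cost~\cite{MMS}. After a task sequence $h$, let $x_a(h)$ be the position of token $a$ and $W_a(h)$ the distance it has moved, and set $W(h)=\sum_a W_a(h)$. The positions are always distinct, and
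\begin{equation}\label{eq:drift}
g\preceq h\ \Longrightarrow\ \sum_a d\big(x_a(g),x_a(h)\big)\le W(h)-W(g).
\end{equation}
We use the following consequence of~\cite{KP}, proved by Emek, Fraigniaud, Korman, and Ros\'en~\cite[Corollary~3.6]{EFKR}.

\begin{proposition}[Work Function Algorithm]\label{prop:wfa}
For every graph and all starting vertices, the Work Function Algorithm is a dispatcher with $W(h)\le(4N-2)\Opt(h)$ for every task sequence $h$.
\end{proposition}

\section{Models, Problem Formulation, and Proposed Solution}\label{sec:algorithm}

\subsection{Robot Network Model with Gossip Communication}\label{sec:model}

A \emph{gossip policy} is a rule for the robots which respects the following conditions.
\begin{enumerate}
\item[(C1)] Each robot knows $G$, its identifier, and all starting vertices. It has unrestricted memory and computation, and it moves between vertices along edges.
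\item[(C2)] Every vertex has exactly one owner at all times. Tasks arrive one at a time, when all robots are at rest. At these moments the territories form a connected partition.
\item[(C3)] A task is announced only to the current owner of its vertex, who must travel there. A robot may \emph{call} at the vertex it occupies. A call is announced and answered exactly like a task, and carries no other information.
\item[(C4)] Two robots at the same vertex may exchange any data and divide the union of their territories between them in any way. There is no other communication.
\item[(C5)] Robots are event-driven. A robot at rest stays at rest, with its memory unchanged, until it receives a task or a call or is addressed by a robot at the same vertex.
\end{enumerate}

\begin{remark}[Communication Model]
(1) A call reuses the mechanism by which robots learn of tasks. Calls are absent from~\cite{DCFB}, where robots meet by wandering indefinitely. Proposition~\ref{prop:calls} shows that they cannot be dropped from our model.

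(2) The unreliable links of~\cite{DCFB} are covered. Two robots at the same vertex can wait until communication succeeds, and waiting costs no travel.
\end{remark}

\subsection{Problem Statement}

Let $\Travel(\sigma)$ be the total distance moved by all robots, for any purpose, on the task sequence $\sigma$. A policy is \emph{$\gamma$-competitive} if
\[
\Travel(\sigma)\le\gamma\Opt(\sigma)+\beta\quad\text{for all }\sigma,
\]
where $\beta$ does not depend on $\sigma$. For a randomized policy, $\sigma$ is fixed in advance and the left side is an expectation. We seek a gossip policy for which $\gamma$ depends only on $N$. No fixed partition achieves this, since the tasks may alternate forever between two vertices of one territory.

\subsection{The Gossip Servicing Algorithm}

Fix a dispatcher. Each robot $i$ keeps a task sequence $h_i$, called its \emph{history}. It rests at its \emph{post} $x_i(h_i)$, and we call $W(h_i)$ its \emph{clock}.

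For every integer $\ell$, the team is divided into \emph{squads} of level $\ell$. Each squad of level $\ell$ is contained in one of level $\ell+1$, its \emph{parent}. Squads of different levels count as different even if their members coincide. A squad $A$ has a \emph{base history} $g_A$, and $U_A$ denotes the union of its members' territories. Each robot stores the members and base history of its own squad at every level. This is a finite amount of data, since it is constant for all high and for all low levels.

For a set $A$ of robots, let $\Gamma(A,h,\rho)$ be the graph on $A$ in which $a$ and $b$ are joined when $d(x_a(h),x_b(h))\le\rho$. Initially all histories and base histories are empty, and the squads of level $\ell$ are the components of $\Gamma(\{1,\dots,N\},\emptyset,8\cdot2^\ell)$. The initial territories form the Voronoi partition of $Q$ generated by the starting vertices.

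The \emph{links} of a squad $B$ of level $n$ are edges of $\Gamma(B,g_B,10\cdot2^n)$, chosen by a fixed rule, which join the children of $B$ into a tree. We say that these links have level $n$. Lemma~\ref{lem:search} shows that they exist. The links of a squad $A$ and of all its descendants form a spanning tree $T_A$ on the members of $A$.

The algorithm has two components. The \emph{Servicing Rule} decides when a squad is updated, and the \emph{Search Protocol} finds its members. All walks follow shortest paths in $G$ unless stated otherwise.

\algtitle{Servicing Rule}
\noindent When robot $i$ receives a task $r$:
\begin{algorithmic}[1]
\STATE $i$ goes to $r$ by a shortest path in $P_i$ and returns to its post
\STATE set $h':=h_ir$; if $W(h')=W(h_i)$, stop
\STATE let $\ell$ be the largest integer such that\\
 \qquad $\floor{W(h')/2^\ell}>\floor{W(h_i)/2^\ell}$,\\
 and let $A$ be the squad of $i$ at level $\ell$
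\STATE $i$ tours $T_A$ depth first, using the Search Protocol on the outward crossing of each link; at each member's post it learns that member's links and takes over its territory
\STATE $i$ computes the Voronoi partition of $U_A$ generated by $x_a(h')$, $a\in A$
\STATE set $g_A:=h'$; for every $m<\ell$, the new squads of level $m$ within $A$ are the components of $\Gamma(A,h',8\cdot2^m)$, each with base history $h'$
\STATE $i$ repeats its tour, walking directly from post to post, and gives each member $h'$, its new squads, and its cell
\STATE each $a\in A$ sets $h_a:=h'$ and walks to its new post
\end{algorithmic}
\algend

We call steps 4--8 a \emph{round} of level $\ell$. The level in step~3 exists because the two floors differ for all small $\ell$ and both vanish for all large $\ell$.

\algtitle{Search Protocol}
\noindent To go from the post of $a$ to the post of $b$ along a link $\{a,b\}$ of squad $B$, robot $i$ acts as follows:
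\begin{algorithmic}[1]
\STATE walk to $x_b(g_B)$
\STATE call; the robot $k$ which answers reports $h_k$ and returns to its post
\STATE walk to $x_b(h_k)$; if $k\neq b$, go to step 2
\end{algorithmic}
\algend

\subsection{Illustrative Example}

Place four robots at positions $0$, $10$, $1000$, and $1010$ on a long path with unit edges. The two nearby pairs are the squads of levels $1$ through $6$, and the whole team is a squad from level $7$ on. Each pair runs the dispatcher as though no task had appeared near the other pair. Nobody crosses the gap until some clock reaches $2^7=128$.

Suppose the right pair gets there first, while the clocks on the left read $100$. A robot then crosses the gap, and the left pair adopts the history of the right pair. The two left robots forget their tasks and return to $0$ and $10$, unless the dispatcher's last move has sent one of them to the right. Their work is lost, but it amounts to less than the work which is kept.

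\subsection{Performance Properties}

Our main result is proved in Section~\ref{sec:proofs}.

\begin{theorem}[Competitive Servicing]\label{th:main}
Consider $N$ robots satisfying (C1)--(C5) which run the Gossip Servicing Algorithm with any dispatcher. For every graph $G$ and every task sequence $\sigma$:
\begin{enumerate}[(i)]
\item every step is well defined, and the territories form a connected partition after each task;
\item the final histories $h_1,\dots,h_N$ are subsequences of $\sigma$, and
\[
\Travel(\sigma)\le150\,N\max_i W(h_i);
\]
\item if the dispatcher is the Work Function Algorithm, then
\[
\Travel(\sigma)\le600\,N^2\Opt(\sigma).
\]
\end{enumerate}
\end{theorem}

When demand is stationary, the team can learn it while keeping a guarantee of this kind. The next theorem is proved in Appendix~\ref{app:stationary}.

\begin{theorem}[Unknown Stationary Demand]\label{th:stationary}
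For every $\epsilon\in(0,1]$ there is a deterministic gossip policy, independent of $\phi$, such that:
\begin{enumerate}[(i)]
\item $\Travel(\sigma)\le(9000N^2/\epsilon)\Opt(\sigma)$ for every $\sigma$; and
\item if $r_1,r_2,\dots$ are drawn independently from a positive distribution $\phi$, then almost surely
\[
\limsup_{T\to\infty}\frac{\Travel(r_1\cdots r_T)}{T}\le(2+\epsilon)\Hopt.
\]
\end{enumerate}
\end{theorem}

\subsection{Complexity Properties and Discussion}

Apart from the dispatcher, the Gossip Servicing Algorithm computes only shortest paths, connected components, and spanning trees. Its messages contain territories and histories, so their length can grow with the number of tasks. Our bounds concern travel and not bandwidth. The policy of Theorem~\ref{th:stationary} also solves instances of~\eqref{eq:median}, which is NP-hard in general.

During a round, a territory may be temporarily empty or disconnected. In~\cite{DCFB} every exchange involves two adjacent territories and leaves both connected. Appendix~\ref{app:connected} shows that this stricter rule costs at most one more factor of order $N$.

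\begin{proposition}[Connectivity at All Times]\label{prop:connected}
There is a deterministic $O(N^3)$-competitive gossip policy in which only robots with adjacent territories exchange territory, and the territories form a connected partition at all times.
\end{proposition}

\section{Performance Proofs}\label{sec:proofs}

We first describe the states in which the team can come to rest. We then show that in such a state tasks and searches are cheap, and that a round leads to another such state. Finally, we charge all travel to the clocks.

\begin{definition}[Consistent State]
A state is \emph{consistent} if every robot $i$ is at its post, its squad is the whole team at all high levels and is $\{i\}$ with base history $h_i$ at all low levels, and every squad $A$ of level $\ell$ with parent $B$ satisfies:
\begin{enumerate}
\item[(S1)] for $i\in A$, we have $g_B\preceq g_A\preceq h_i$ and $\floor{W(h_i)/2^\ell}=\floor{W(g_A)/2^\ell}$;
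\item[(S2)] for $i\in A$, only tokens with labels in $A$ move during the part of $h_i$ after $g_B$;
\item[(S3)] $A$ is a component of $\Gamma(B,g_B,8\cdot2^\ell)$;
\item[(S4)] the Voronoi partition of $U_B$ generated by $x_b(g_B)$, $b\in B$, is defined, and $U_A$ is the union of the cells with labels in $A$; and
\item[(S5)] $\Ball(x_a(g_B),4\cdot2^\ell)\subseteq U_A$ for every $a\in A$.
\end{enumerate}
\end{definition}

Property (S1) implies that
\begin{equation}\label{eq:lag}
W(h_i)-W(g_A)<2^\ell\quad\text{for all }i\in A.
\end{equation}
Together with~\eqref{eq:drift}, this bounds how far the tokens have moved since the base history.

\begin{lemma}[Separation]\label{lem:sep}
In a consistent state, let $i\ne j$, and let $B$ be the lowest squad containing both, of level $n$. Then token $j$ does not move in $h_i$ after $g_B$, and
\[
d\big(v,x_j(h_i)\big)>2^{n+1}\quad\text{for all }v\in P_i.
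\]
\end{lemma}
\begin{IEEEproof}
The robots lie in different children of $B$. Property (S2) for the child containing $i$ gives the first claim, so $x_j(h_i)=x_j(g_B)$. By (S5), the child containing $j$ owns the ball of radius $4\cdot2^{n-1}$ about this vertex. That ball is therefore disjoint from $P_i$.
\end{IEEEproof}

The next lemma says that each territory is nearly a Voronoi cell according to its owner's history, even though the histories disagree.

\begin{lemma}[Approximate Voronoi Property]\label{lem:near}
In a consistent state, every $v\in P_i$ satisfies
\[
d_{P_i}\big(v,x_i(h_i)\big)\le5\min_j d\big(v,x_j(h_i)\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $A_m$ be the squad of $i$ at level $m$, with base history $g_m$ and territory $U_m$. Define
\[
D_m=\min_{a\in A_m}d_{U_m}\big(v,x_a(g_m)\big).
\]
By (S4) and Lemma~\ref{lem:voronoi}, some $a\in A_m$ satisfies $d_{U_m}(v,x_a(g_{m+1}))\le D_{m+1}$. By~\eqref{eq:drift} and~\eqref{eq:lag},
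\[
d\big(x_a(g_{m+1}),x_a(g_m)\big)\le W(g_m)-W(g_{m+1})<2^{m+1}.
\]
By (S5) and~\eqref{eq:ball}, this distance is realized inside $U_m$. Hence $D_m\le D_{m+1}+W(g_m)-W(g_{m+1})$. For all low $m$ we have $g_m=h_i$ and $D_m=d_{P_i}(v,x_i(h_i))$. Summing over levels and using~\eqref{eq:lag} gives
\begin{equation}\label{eq:telescope}
d_{P_i}\big(v,x_i(h_i)\big)\le D_{m+1}+2^{m+1}\quad\text{for every }m.
\end{equation}

Let $j$ attain $\rho=\min_j d(v,x_j(h_i))$, and take any $m$ with $\rho\le2^{m+1}$. Lemma~\ref{lem:sep} shows that $j\in A_m$. Moreover,
\[
d\big(v,x_j(g_{m+1})\big)\le\rho+2^{m+1}\le4\cdot2^m.
\]
By (S5) and~\eqref{eq:ball}, this distance is realized in $U_m\subseteq U_{m+1}$. Thus $D_{m+1}\le\rho+2^{m+1}$, and the right side of~\eqref{eq:telescope} is at most $\rho+2^{m+2}$. If $\rho>0$, the smallest admissible $m$ has $2^m<\rho$, which gives the claim. If $\rho=0$, let $m\to-\infty$.
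\end{IEEEproof}

\begin{lemma}[Cost of the Tours]\label{lem:search}
In a consistent state every squad has a set of links. In a round which starts from this state, every search terminates. The tours in steps 4 and 7, including the answers to calls, cost at most $69\cdot2^n$ for each link of $T_A$ of level $n$.
\end{lemma}
\begin{IEEEproof}
Let $B$ have level $n$ and parent $C$. By (S3), the graph $\Gamma(B,g_C,8\cdot2^n)$ is connected. Between $g_C$ and $g_B$ the tokens move less than $2\cdot2^n$ in total. Hence $\Gamma(B,g_B,10\cdot2^n)$ is connected, and links exist.

Let $\{a,b\}$ be a link of $B$. By~\eqref{eq:drift} and~\eqref{eq:lag}, the post of $a$ is within $11\cdot2^n$ of $x_b(g_B)$ and within $12\cdot2^n$ of the post of $b$. The return crossing in step~4 and the two crossings in step~7 therefore cost at most $36\cdot2^n$.

Consider the outward crossing from $a$ to $b$. Let $A'$ be the child of $B$ containing $b$. The subtree $T_{A'}$ contains $b$ but not $a$, so it lies entirely beyond the link. Thus $i\notin A'$, and no member of $A'$ has yet given up its territory.

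Robot $i$ first walks at most $11\cdot2^n$ to $y=x_b(g_B)$. By (S5), the owner $k$ of $y$ belongs to $A'$. By~\eqref{eq:drift} and~\eqref{eq:lag} we have $d(y,x_b(h_k))<2^n$. Lemma~\ref{lem:near} then bounds the round trip of $k$ by $10\cdot2^n$, and the next walk of $i$ is shorter than $2^n$.

If $k=b$, robot $i$ has reached the post of $b$. Otherwise let $B'$ be the lowest squad containing $k$ and $b$. It is contained in $A'$ and has level less than $n$. By Lemma~\ref{lem:sep}, robot $i$ now stands at $x_b(h_k)=x_b(g_{B'})$, so the same argument applies to the next call with $B'$ in place of $B$. The levels decrease strictly and low squads are singletons, so the search ends. Its cost is at most
\[
11\cdot2^n+\sum_{m\le n}11\cdot2^m=33\cdot2^n.
\]
Adding the other three crossings gives $69\cdot2^n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main} statement (i)]
We show by induction that the state is consistent after each task. This suffices, because (S4) at low levels says that each $P_i$ is connected and contains the post of $i$.

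Initially (S1)--(S3) hold by construction, and (S4) follows from Lemma~\ref{lem:voronoi}. For (S5), a vertex within $4\cdot2^\ell$ of a member of $A$ is farther than $4\cdot2^\ell$ from every robot outside $A$.

Now let robot $i$ receive a task $r$ in a consistent state. If $W(h')=W(h_i)$, the state does not change. Otherwise there is a round of some level $\ell$ for a squad $A$, with parent $B$.

We claim that the token $j$ which moves to $r$ has its label in $A$. This is clear if $j=i$. If $j\ne i$, let $n$ be the level of the lowest squad containing both. By Lemma~\ref{lem:sep},
\[
W(h')-W(h_i)=d\big(r,x_j(h_i)\big)>2^{n+1}.
\]
Hence $\ell\ge n$, and $j\in A$.

It follows that (S2) is preserved for $A$ and its ancestors. Property (S1) is preserved for the ancestors because $\ell$ is maximal, and for $A$ because $g_B\preceq h'=g_A$. The new squads inside $A$ satisfy (S1)--(S3) by construction. They are singletons at low levels because the tokens occupy distinct vertices.

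By (S1) for $B$ and~\eqref{eq:drift}, each $a\in A$ satisfies $d(x_a(g_B),x_a(h'))<2\cdot2^\ell$. Property (S5) for $A$ then gives
\begin{equation}\label{eq:core}
\Ball\big(x_a(h'),2\cdot2^\ell\big)\subseteq\Ball\big(x_a(g_B),4\cdot2^\ell\big)\subseteq U_A.
\end{equation}
By (S4), every component of $U_A$ contains some $x_a(g_B)$ with $a\in A$. By~\eqref{eq:core} it also contains $x_a(h')$, so step~5 is well defined. The set $U_A$ does not change. Hence (S3)--(S5) persist for $A$ and its ancestors, and squads disjoint from $A$ are unaffected.

Finally, let $A'$ be a new squad of level $m<\ell$. Property (S4) follows from Lemma~\ref{lem:voronoi}. For (S5), let $a\in A'$ and $d(v,x_a(h'))\le4\cdot2^m$. By~\eqref{eq:core} and~\eqref{eq:ball}, we have $v\in U_A$ and $d_{U_A}(v,x_a(h'))\le4\cdot2^m$. Every $b\in A\setminus A'$ has $d(x_a(h'),x_b(h'))>8\cdot2^m$, and so $d_{U_A}(v,x_b(h'))>4\cdot2^m$. Thus $v\in U_{A'}$.
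\end{IEEEproof}

We turn to the accounting. Fix $\sigma$, and let $W^*$ be the largest final clock. In a round of level $\ell$, property (S1) gives
\begin{equation}\label{eq:tick}
\floor{W(h')/2^\ell}>\floor{W(h_j)/2^\ell}\quad\text{for every }j\in A,
\end{equation}
where $h_j$ is the history before the round. In particular, no clock ever decreases.

\begin{lemma}[Service and Relocation]\label{lem:service}
The total travel in steps 1 and 8 is at most $12NW^*$.
\end{lemma}
\begin{IEEEproof}
For each task let $\delta=W(h')-W(h_i)$, and let $Z$ be the sum of these values. Each task advances its owner's clock by $\delta$, so $Z\le NW^*$. Since $\delta\ge\min_j d(r,x_j(h_i))$, Lemma~\ref{lem:near} bounds the total cost of step~1 by $10Z$.

For step~8, consider a round and a member $j\in A$. If $j\ne i$, Lemma~\ref{lem:sep} shows that token $j$ does not move in $h_i$ after some common prefix of $h_i$ and $h_j$. Therefore
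\[
d\big(x_j(h_j),x_j(h_i)\big)\le W_j(h_j)-W_j(h_i),
\]
which is also true for $j=i$. Let $R$ be the sum of the right sides over $j\in A$. From $h_i$ to $h'$, one token with label in $A$ moves a distance $\delta$. Hence step~8 costs at most $R+\delta$, while the quantity $\Phi=\sum_{j=1}^N W_j(h_j)$ changes by $\delta-R$. Since $\Phi$ starts at zero and stays non-negative, the sum of $R$ over all rounds is at most $Z$. The total cost of step~8 is thus at most $2Z$.
\end{IEEEproof}

The last lemma removes any dependence on the number of levels. It does so by making each robot responsible for one link at a time.

\begin{lemma}[Charging the Links]\label{lem:links}
Give a link of level $n$ the weight $2^n$. The sum over all rounds of the weight of the toured tree $T_A$ is at most $2NW^*$.
\end{lemma}
\begin{IEEEproof}
Call the member of a squad with the smallest identifier its \emph{head}. For $j\ne1$, let $n(j)$ be the lowest level at which $j$ is not the head of its squad. A squad of level $n$ with $k$ children has $k-1$ links, and it has exactly $k-1$ members with $n(j)=n$. The weight of $T_A$ is therefore the sum of $2^{n(j)}$ over the members $j$ of $A$ other than its head. Charge these amounts to those members.

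Fix $j\ne1$, and number the rounds in which it is charged by $s=1,2,\dots$. Let $\ell_s$ be the level of round $s$, let $n_s$ be the value of $n(j)$ just before it, and let $c_s$ be the clock of $j$ just after it. Put $c_0=0$.

Robot $j$ is not the head of the squad updated in round $s$, so $n(j)\le\ell_s$ both before and after that round. A round in which $j$ is not charged leaves $n(j)$ unchanged. Indeed, either $j$ takes no part in it, or $j$ is the head of the updated squad and hence of its own squads at all lower levels. It follows that $n_s\le\ell_s$, and that $n_s\le\ell_{s-1}$ for $s\ge2$.

By~\eqref{eq:tick}, the interval $(c_{s-1},c_s]$ contains a multiple of $2^{\ell_s}$. Hence $2^{n_1}\le c_1$. For $s\ge2$, both $(c_{s-2},c_{s-1}]$ and $(c_{s-1},c_s]$ contain a multiple of $2^{n_s}$, so $2^{n_s}\le c_s-c_{s-2}$. Summing over $s$ shows that the charges to $j$ total at most $2W^*$.
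\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main} statements (ii) and (iii)]
Every new history consists of an earlier history followed by the current task, so all histories are subsequences of $\sigma$. Lemmas~\ref{lem:search}, \ref{lem:service}, and~\ref{lem:links} give
\[
\Travel(\sigma)\le12NW^*+69\cdot2NW^*=150NW^*.
\]
For the Work Function Algorithm, Proposition~\ref{prop:wfa} and~\eqref{eq:mono} give $W^*\le4N\Opt(\sigma)$.
\end{IEEEproof}

\section{Comparative Analysis}\label{sec:lower}

\subsection{Comparison with Central Control}

A deterministic gossip policy can be run by a central controller, so its ratio is at least $N$~\cite{MMS}. A central controller can do much better by randomizing: on a star with unit edges it achieves $O(\log N)$~\cite{FKLMSY}. Gossiping robots cannot, because a robot which receives no tasks has no occasion to report that it is idle.

\begin{proposition}[Randomized Lower Bound]\label{prop:random}
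On the star with $N+1$ leaves and unit edges, every randomized gossip policy has competitive ratio at least $(N-2)/4$.
\end{proposition}
\begin{IEEEproof}
Let $\pi$ be the task sequence which runs through all leaves $N$ times, and let $\pi_z$ be $\pi$ with the tasks at leaf $z$ deleted. The input consists of phases $\pi_z$, with $z$ uniform and independent in each phase. An offline team serves this input at cost at most $2$ per phase, plus a constant.

Fix the random choices of the policy and a rule for ordering simultaneous actions. It suffices to show that, from any state of rest, the average over $z$ of the cost of $\pi_z$ is at least $(N-2)/2$.

Run the full sequence $\pi$ from this state. Say that a leaf $z$ is \emph{touched} when a robot enters its edge, or when a task or call is announced such that exactly one of its location and its owner is at $z$. By (C3), touching a leaf forces a traversal of its edge. One event touches at most two leaves.

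Until $z$ is touched, tasks at $z$ involve only robots at $z$, and the other tasks involve only the other robots. By (C5), those other robots act identically on $\pi$ and $\pi_z$ up to that point. So if $z$ is touched in $\pi$, every leaf touched strictly earlier is also touched in $\pi_z$. If $z$ is never touched, then $\pi_z$ costs as much as $\pi$. This is at least $N$, since each pass through the $N+1$ leaves forces a move.

List the leaves in order of first touch, with untouched leaves last. For the $k$th leaf $z$, the cost of $\pi_z$ is at least $k-2$. The average cost is therefore at least
\[
\frac{1}{N+1}\sum_{k=2}^{N+1}(k-2)=\frac{N(N-1)}{2(N+1)}\ge\frac{N-2}{2}.
\]
\end{IEEEproof}

\subsection{Comparison with a Model without Calls}

Without calls, a robot which changes its resting place must either report the change or be searched for later. Both choices can be expensive.

\begin{proposition}[Calls Are Needed]\label{prop:calls}
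Let $n\ge9$. Take two stars, each with $n$ leaves and unit edges, and join their centers by an edge of length $\sqrt n$. On this graph, every deterministic gossip policy for two robots which makes no calls has competitive ratio at least $\sqrt n/4$.
\end{proposition}
\begin{IEEEproof}
An offline team keeps one robot at a left leaf $u$ and one at a right leaf $v$. From any state we produce tasks on which the policy pays at least $1$, and at least $\sqrt n/4$ times as much as the offline team, which ends in a position of the same kind. Repeating this proves the claim.

If the owner of $u$ is not at $u$, request $u$, and likewise for $v$. This is free for the offline team. We may thus assume that robot~1 owns and occupies $u$, and that robot~2 owns and occupies $v$. If repeating some single leaf makes the policy travel at least $\sqrt n$, issue those tasks. They cost the offline team at most $2$.

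In the remaining case each robot owns all the leaves on its side. Repeating any left leaf $u'$ eventually leaves robot~1 at rest at $u'$, without disturbing robot~2. Follow these tasks with $n$ tasks alternating between another right leaf $v'$ and $v$. Until the robots meet, robot~1 stays at rest and the motion of robot~2 does not depend on $u'$. If they never meet, robot~2 travels at least $n$. In its first $n$ units of travel it visits fewer than $n$ left leaves, so we may choose $u'$ among the others. The policy then pays at least $n$. The offline team moves its left robot to $u'$, then to $v'$, and then back to a left leaf, at cost at most $2\sqrt n+6\le4\sqrt n$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

Under assumptions (C1)--(C5), territories and face-to-face meetings suffice to serve arbitrary demand on any graph with travel within a factor $O(N^2)$ of the offline optimum. The robots achieve this without keeping a complete common record of the tasks. They let their histories diverge by an amount proportional to their separation, and they discard the cheaper histories when they meet.

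Three questions remain open. The best ratio in this model lies between the orders $N$ and $N^2$. Our messages contain entire histories, and it would be useful to achieve a polynomial ratio with messages as short as those of~\cite{DCFB}. Finally, under heavy load rounds would overlap in time, and waiting time would become a more suitable measure than distance.

\appendices
\section{}\label{app:stationary}

This appendix proves Theorem~\ref{th:stationary}. Fix an integer $L$ such that $\Lambda=2^L\ge8N^2\Delta$, and put $K=160N\Lambda$. Each robot counts the tasks it has served at each vertex. The policy alternates between two kinds of stages, beginning with an adaptive one.

An \emph{adaptive stage} runs the Gossip Servicing Algorithm with the Work Function Algorithm, starting afresh from the current posts. It ends with the first round of level at least $L$, which involves the whole team because $\Lambda\ge\Delta$. In this round the touring robot also collects all task counts. It solves~\eqref{eq:median} for the empirical distribution of all tasks so far. In place of the usual update, it hands out the resulting posts and their Voronoi cells in $Q$.

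In a \emph{static stage} the posts and territories are fixed and known to all. Each task is served by a round trip from its owner's post. Once a robot has spent $\Lambda/\epsilon$ on service since the last audit, or since the start of the stage if there has been none, it holds an \emph{audit}. This consists of two tours of the posts, one to add up the service travel of the stage and one to announce the total. The stage ends at the first audit whose total is at least $4K/\epsilon$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:stationary}]
In an adaptive stage all clocks stay below $\Lambda+\Delta$. By Theorem~\ref{th:main}(ii), the stage costs at most
\[
150N(\Lambda+\Delta)+N\Delta\le K,
\]
where $N\Delta$ pays for the move to the new posts. An audit costs at most $2N\Delta$, so audits add at most a fraction $\epsilon/4$ to the service travel of a static stage. That service travel is at most
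\[
4K/\epsilon+N(\Lambda/\epsilon+2\Delta)\le642N\Lambda/\epsilon.
\]
A static stage thus costs at most $803N\Lambda/\epsilon$.

For (i), fix an optimal offline solution, and let $\omega$ be its travel during a completed adaptive stage. The tasks of that stage can be served from its initial posts at cost at most $N\Delta+\omega$. Its last history $h'$ has $W(h')\ge\Lambda$. Proposition~\ref{prop:wfa} and~\eqref{eq:mono} give $\Lambda\le4N(N\Delta+\omega)$, and hence $\omega\ge\Lambda/(8N)$.

Charge to this stage its own cost, the cost of the next static stage, and the cost of the following adaptive stage if that one is unfinished. The charge is at most
\[
2K+803N\Lambda/\epsilon\le1123N\Lambda/\epsilon\le(9000N^2/\epsilon)\,\omega.
\]
Summing over completed adaptive stages proves (i). If there is no such stage, Theorem~\ref{th:main}(iii) applies directly.

For (ii), let $\xi_t$ be the service travel for task $t$ if it falls in a static stage, and zero otherwise. Every adaptive stage but the first follows a static stage with service travel at least $4K/\epsilon$. Therefore
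\begin{equation}\label{eq:static}
\Travel(r_1\cdots r_T)\le K+(1+\epsilon/2)\sum_{t\le T}\xi_t.
\end{equation}
Given the past, each task falls on an unoccupied vertex with probability at least $\min_v\phi(v)>0$. The total travel thus diverges almost surely. Since each stage has bounded cost, there are infinitely many stages.

The empirical distribution converges to $\phi$ almost surely, and there are finitely many choices of posts. All but finitely many static stages therefore use posts which attain~\eqref{eq:median}. By Lemma~\ref{lem:voronoi}, almost surely
\[
\mathbb{E}[\xi_t\mid r_1,\dots,r_{t-1}]\le2\Hopt\quad\text{for all large }t.
\]
The strong law for bounded martingale differences gives $\limsup_T T^{-1}\sum_{t\le T}\xi_t\le2\Hopt$. Statement (ii) now follows from~\eqref{eq:static}.
\end{IEEEproof}

\section{}\label{app:connected}

A \emph{recombination} replaces two adjacent parts of a connected partition by two non-empty connected parts with the same union. Akitaya, Korman, Korten, Souvaine, and T\'oth~\cite[Theorem~3]{AKKST} proved that any two unlabeled connected $k$-partitions of a connected graph are joined by at most $6(k-1)$ recombinations.

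\begin{IEEEproof}[Proof of Proposition~\ref{prop:connected}]
Modify each round so that no territory changes hands during the two tours. Afterwards, all members of $A$ gather at the post of $i$, exchange territory there as described below, and return to their old posts before step~8.

Let $B$ be the parent of $A$. The old and new posts of $a\in A$ both lie in the connected set $\Ball(x_a(g_B),2\cdot2^\ell)\subseteq U_A$. Each component of $U_A$ is therefore shared by the same robots before and after the round. In each component, the cited theorem transforms the old partition into the new one, up to labels. The adjacency graph of the parts in a component is connected, so swaps of adjacent territories can then correct the labels.

The posts at the ends of a link of level $n$ are at most $12\cdot2^n$ apart. Gathering and returning thus cost at most $24N$ times the weight of $T_A$. By Lemma~\ref{lem:links}, the additional travel over all rounds is at most $48N^2W^*$. With the Work Function Algorithm we have $W^*\le4N\Opt(\sigma)$, and the claim follows from Theorem~\ref{th:main}.
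\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{DCFB} J.~W. Durham, R.~Carli, P.~Frasca, and F.~Bullo, ``Discrete partitioning and coverage control for gossiping robots,'' \emph{IEEE Trans. Robotics}, vol.~28, no.~2, 2012. arXiv:1011.1939.
\bibitem{CMKB} J.~Cort\'es, S.~Mart\'inez, T.~Karatas, and F.~Bullo, ``Coverage control for mobile sensing networks,'' \emph{IEEE Trans. Robotics and Automation}, vol.~20, no.~2, 2004.
\bibitem{BCF} F.~Bullo, R.~Carli, and P.~Frasca, ``Gossip coverage control for robotic networks: Dynamical systems on the space of partitions,'' \emph{SIAM J. Control and Optimization}, vol.~50, no.~1, 2012.
\bibitem{SAS} A.~Sadeghi, A.~B. Asghar, and S.~L. Smith, ``Approximation algorithms for distributed multi-robot coverage in non-convex environments,'' arXiv:2005.02471, 2020.
\bibitem{BvR} D.~J. Bertsimas and G.~van Ryzin, ``Stochastic and dynamic vehicle routing in the Euclidean plane with multiple capacitated vehicles,'' \emph{Operations Research}, vol.~41, no.~1, 1993.
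\bibitem{BFPSS} F.~Bullo, E.~Frazzoli, M.~Pavone, K.~Savla, and S.~L. Smith, ``Dynamic vehicle routing for robotic systems,'' \emph{Proc. IEEE}, vol.~99, no.~9, 2011.
\bibitem{ASF} A.~Arsie, K.~Savla, and E.~Frazzoli, ``Efficient routing algorithms for multiple vehicles with no explicit communications,'' \emph{IEEE Trans. Automatic Control}, vol.~54, no.~10, 2009.
\bibitem{MMS} M.~S. Manasse, L.~A. McGeoch, and D.~D. Sleator, ``Competitive algorithms for server problems,'' \emph{J. Algorithms}, vol.~11, no.~2, 1990.
\bibitem{KP} E.~Koutsoupias and C.~H. Papadimitriou, ``On the $k$-server conjecture,'' \emph{J. ACM}, vol.~42, no.~5, 1995.
\bibitem{CKZ} C.~Coester, E.~Koutsoupias, and M.~Zbysi\'nski, ``The $k$-server conjecture is true,'' arXiv:2609.15979, 2026.
\bibitem{BR} Y.~Bartal and A.~Ros\'en, ``The distributed $k$-server problem: A competitive distributed translator for $k$-server algorithms,'' \emph{J. Algorithms}, vol.~23, no.~2, 1997.
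\bibitem{Jefferson} D.~R. Jefferson, ``Virtual time,'' \emph{ACM Trans. Programming Languages and Systems}, vol.~7, no.~3, 1985.
\bibitem{Nakamoto} S.~Nakamoto, ``Bitcoin: A peer-to-peer electronic cash system,'' 2008.
\bibitem{AP} B.~Awerbuch and D.~Peleg, ``Online tracking of mobile users,'' \emph{J. ACM}, vol.~42, no.~5, 1995.
\bibitem{EFKR} Y.~Emek, P.~Fraigniaud, A.~Korman, and A.~Ros\'en, ``On the additive constant of the $k$-server Work Function Algorithm,'' \emph{Information Processing Letters}, vol.~110, 2010. Numbering as in arXiv:0902.1378.
\bibitem{FKLMSY} A.~Fiat, R.~M. Karp, M.~Luby, L.~A. McGeoch, D.~D. Sleator, and N.~E. Young, ``Competitive paging algorithms,'' \emph{J. Algorithms}, vol.~12, no.~4, 1991.
\bibitem{AKKST} H.~A. Akitaya, M.~Korman, O.~Korten, D.~L. Souvaine, and C.~D. T\'oth, ``Reconfiguration of connected graph partitions via recombination,'' arXiv:2011.07378, 2020.
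\end{thebibliography}

\end{document}
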